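\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\core}{\mathsf{core}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cX}{\mathcal X}

\title{How Small Can a Coreset of a Gaussian Mixture Be?\\
Instance-Optimal Bounds for $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

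\begin{document}
\maketitle

\begin{abstract}
Hu, Huang, and Xu~\cite{HHX} proved that $\widetilde O(k\eps^{-2})$ uniform
samples form a strong $k$-means coreset for data drawn from a balanced mixture
of $k$ isotropic Gaussians. Their lower bounds concern equally weighted
independent samples from particular mixtures. We ask for the size of the
smallest coreset, over all subsets and weights, of each individual mixture.
Assume that the dimension $d$ is at least polylogarithmic. For $d\ge k$, the
answer is
\[
 \widetilde\Theta\bigl(k\min\{d,\eps^{-2}\}+\kappa\,\eps^{-2}\bigr),
 \qquad
 \kappa\asymp\max_{1\le s<k}\frac{s\cdot\OPT_k}{\OPT_{k-s}},
\]
and $\kappa$ can be read off the nearest-neighbor distances of the means. Thus
uniform sampling is optimal among all coresets exactly when
$\kappa=\widetilde\Omega(k)$ or $d=\widetilde\Omega(\eps^{-2})$. The lower bound
does not need $d\ge k$. It shows that uniform sampling is optimal on every
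balanced mixture with at most $0.99k$ components, including a single Gaussian.
The proof builds plane waves from pairs of centers and applies Alon's rank bound
in the cells of an optimal quantizer. The upper bound matches moments exactly
and samples only for points that switch centers. Reed--Solomon codes show that
the formula can fail when $d$ is polynomially smaller than $k$.
\end{abstract}

\tableofcontents

\section{Introduction}

Euclidean $k$-means asks for $k$ centers that represent a dataset with the least
average squared error. For a finite set $X\subseteq\R^d$ and a \emph{query} $C$,
that is, a nonempty set of at most $k$ centers, write
\[
 f_C(x):=\min_{c\in C}\|x-c\|^2,
 \qquad
 \cost(X,C):=\frac1{|X|}\sum_{x\in X}f_C(x).
\]
A subset $S\subseteq X$ with weights $w_p\ge0$ is a strong
\emph{$\eps$-coreset}~\cite{HM} if
$\sum_{p\in S}w_pf_C(p)\in(1\pm\eps)\cost(X,C)$ for every query. Let
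$\core_\eps(X)$ be the least size of such a subset.

The maximum of $\core_\eps(X)$ over all datasets is now known to be
$\widetilde\Theta(\min\{k^{3/2}\eps^{-2},k\eps^{-4}\})$%
~\cite{CLSS,CLSSS,HLW,HHLX,PSS}. Hu, Huang, and Xu~\cite{HHX} showed that a
standard statistical model avoids this worst case. If $X$ comes from a balanced
mixture of $k$ isotropic Gaussians in dimension $d\ge\log k$, then
$\widetilde O(k\eps^{-2})$ uniform samples suffice, wherever the means lie. They
also gave mixtures on which equally weighted independent samples cannot do
better.

This determines the worst-case performance of one algorithm on the class. It
says little about $\core_\eps(X)$ for a given mixture, since a coreset may choose
its points and tune their weights after seeing the data. The lower bounds that
allow such choices are proved for specially built point sets, such as simplices
and codes. We therefore ask:

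\begin{quote}
\textbf{Question.} \emph{Given an isotropic Gaussian mixture, what is the size
of the smallest coreset of the data it generates? For which mixtures does a
uniform sample attain that size?}
\end{quote}

\subsection{Our contributions}

We consider mixtures $\mu$ of $k$ isotropic Gaussians with comparable weights
and comparable radii, scaled so that the radii are of order one. The means
$a_1,\dots,a_k$ are arbitrary. The dataset is $X\sim\mu^n$, and $L:=\log n$. We
assume throughout that
\begin{equation}\tag{A}\label{eq:A}
 k\ge k_0,\qquad 0<\eps\le\tfrac14,\qquad
 n\ge k\eps^{-2}L^{c_0},\qquad d\ge L^7,
\end{equation}
where $k_0$ and $c_0$ are sufficiently large constants.\footnote{Tildes hide
fixed powers of $L$. When $n$ is polynomial in $k/\eps$, these are powers of
$\log(k/\eps)$. Constants, including those in $\lesssim$ and $\asymp$, may depend
on the balance parameter $\beta$ of Section~\ref{sec:model}.}
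Let $\delta_j:=\min_{i\ne j}\|a_i-a_j\|$, and sort these distances as
$\delta_{(1)}\le\dots\le\delta_{(k)}$. The \emph{crowding number} of $\mu$ is
\[
 \kappa:=\max_{1\le s\le k}\ \min\bigl\{s,\ k/\delta_{(s)}^2\bigr\}\in(0,k].
\]
For example, if every mean has its nearest neighbor at distance $\Delta\ge1$,
then $\kappa=k/\Delta^2$. Writing $\OPT_s$ for the optimal $s$-means cost of
$\mu$, we show in Section~\ref{sec:spare} that
\begin{equation}\label{eq:elbow}
 \kappa\asymp\max_{1\le s<k}\frac{s\cdot\OPT_k}{\OPT_{k-s}}.
\end{equation}
So $\kappa$ measures how many centers a query can spare per unit of cost.

\paragraph{Every mixture: the optimal size.}
Our main result bounds the smallest coreset of each mixture in terms of this one
parameter.

\begin{theorem}[Instance-wise coreset size]\label{thm:main}
For every balanced isotropic Gaussian mixture satisfying~\eqref{eq:A}, with
probability at least $0.9$,
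\begin{align*}
 \core_\eps(X)&=\widetilde\Omega\bigl(k\min\{d,\eps^{-2}\}+\kappa\eps^{-2}\bigr),\\
 \core_\eps(X)&=\widetilde O\bigl(\min\{k\eps^{-2},\ kd+(1+k/d)\,\kappa\eps^{-2}\}\bigr).
\end{align*}
In particular, if $d\ge k$, then
$\core_\eps(X)=\widetilde\Theta(k\min\{d,\eps^{-2}\}+\kappa\eps^{-2})$.
\end{theorem}

\begin{corollary}[Optimality of uniform sampling]\label{cor:uniform}
On every such mixture, the number of uniform samples needed to obtain an
$\eps$-coreset of $X$ with probability $0.9$ is $\widetilde\Theta(k\eps^{-2})$.
This is optimal among all coresets, up to logarithmic factors, if
$\kappa=\widetilde\Omega(k)$ or $d=\widetilde\Omega(\eps^{-2})$. For $d\ge k$, it
exceeds the optimum by the factor
\[
 \widetilde\Theta\bigl(\min\{k/\kappa,\ 1+(d\eps^2)^{-1}\}\bigr).
\]
\end{corollary}

A balanced mixture with $k'\le0.99k$ components becomes one with $k$ components
and $\kappa\ge k-k'$ when components are split into identical copies. Hence
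uniform sampling is optimal on \emph{every} such mixture, in every dimension
allowed by~\eqref{eq:A}. In the other direction, separation of the means, which
is often assumed in order to justify uniform sampling, is what allows other
coresets to beat it.

\paragraph{Synthetic points: a jump in size.}
The term $\kappa\eps^{-2}$ does not come from the requirement $S\subseteq X$. An
\emph{$\eps$-summary} of $\mu$ may use any points within distance $2$ of the
means, weights of either sign, and an additive constant
(Definition~\ref{def:summary}).

\begin{theorem}[Summaries]\label{thm:summary}
There is a constant $c_1$ such that the following holds for every mixture as in
Theorem~\ref{thm:main}. Put $\eps_\star:=\sqrt{\kappa/(kd)}$.
If $\eps\ge L\eps_\star$, then $\mu$ has an $\eps$-summary with $k$ points.
If $\eps\le L^{-c_1}\eps_\star$, then every $\eps$-summary has
$\widetilde\Omega(\kappa\eps^{-2})$ points, and more than $kd$ points.
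\end{theorem}

\paragraph{Dimension below $k$: the extra factor is necessary.}
For $d<k$, the two bounds in Theorem~\ref{thm:main} can differ by $k/d$. We do
not determine the size for every mixture in this range, but we show that the
upper bound is attained.

\begin{theorem}[Necessity of the factor $k/d$]\label{thm:rs}
Fix an integer $r\ge2$. Let $p$ be a sufficiently large prime, $k=p^{r+1}$,
$p^2\le d\le k$, $n=k^4$, and $\eps=1/(L\sqrt{kd})$. There is a mixture with equal
weights, unit radii, and $\kappa=1$ for which $\core_\eps(X)\ge k^2/L^2$ with
probability at least $0.9$. Here $kd+\kappa\eps^{-2}=\widetilde O(kd)$.
\end{theorem}

\subsection{Related work}

\paragraph{Lower bounds against arbitrary weights.}
Cohen-Addad, Larsen, Saulpic, and Schwiegelshohn~\cite{CLSS} proved an
$\Omega(k\eps^{-2})$ bound for the standard basis in dimension
$\Theta(k\eps^{-2})$. Lemma~\ref{lem:overfit} adapts their idea of moving centers
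toward groups of coreset points. Huang, Huang, Huang, and Wu~\cite{HHHW}
constructed instances requiring $\Omega(kd)$ points for $d\lesssim\eps^{-2}$,
using two centers per cluster. The tight worst-case lower bounds are due to Huang,
Li, and Wu~\cite{HLW}, to Hu, Huang, Li, and Xu~\cite{HHLX}, and to Prabhu,
Schwiegelshohn, and Shyam~\cite{PSS}; the last of these also covers points outside
the input. All these proofs choose the instance. We are not aware of an earlier
lower bound for $k$-means coresets that is tight on each member of a comparable
family.

\paragraph{Separated and stable inputs.}
Bansal, Cohen-Addad, Prabhu, Saulpic, and Schwiegelshohn~\cite{BCPSS} study the
ratio $\OPT_{k-1}/\OPT_k$, which is the term $s=1$ of~\eqref{eq:elbow}. They give
arbitrarily stable inputs that need $\Omega(k\eps^{-2})$ input points. They also
show that $k$ synthetic points and an additive constant suffice when the ratio
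is a large multiple of $\eps^{-2}$. Additive constants were introduced
in~\cite{FSS}. Carmel and Krauthgamer~\cite{CK} analyze uniform sampling under
separation.

\paragraph{Techniques.}
The upper bound uses the base-shift decomposition of~\cite{HHX}; a related
decomposition appears in~\cite{CK}. Reweighting a sample to match moments is the
calibration method of survey sampling~\cite{DS}. Recent coreset
constructions preserve the mass and cost of each cluster exactly~\cite{HHLX,PSS}, and we also
preserve its mean. The lower bound uses Alon's rank theorem much as he used it
for small-bias sample spaces~\cite{Alon}. It also uses random halving in the
style of Clarkson and Shor~\cite{CS}, and Markov's polynomial inequality as in
bounds on $L_1$ influences~\cite{FHKL}.

\section{Preliminaries}

\subsection{Mixture model and parameters}\label{sec:model}

Fix $\beta\ge1$. A mixture $\mu=\sum_{j=1}^k\pi_j\,\mathcal N(a_j,r_j^2I_d/d)$ is
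\emph{balanced} if
\[
 \frac1{\beta k}\le\pi_j\le\frac\beta k,
 \qquad \frac1\beta\le r_j\le1
 \qquad(j\in[k]).
\]
A point from component $j$ has the form $a_j+g$, and we call $g$ its
\emph{offset}. We use
\[
 \tau:=\sqrt{k/\kappa}\ge1,\qquad m:=\lceil\kappa/6\rceil,\qquad
 \theta:=L/\sqrt d\le L^{-5/2}.
\]
The mixture is \emph{crowded} if $\tau\le100$, and \emph{sparse} otherwise. The
letter $c$ also denotes small positive constants. Since $k\ge k_0$, both $k$ and
$L$ may be assumed larger than any fixed constant.

\subsection{Costs and summaries}

We regard a weighted set as a measure, so $S(f)=\sum_pw_pf(p)$. Likewise,
$\cost(\mu,C):=\mu(f_C)$.

\begin{definition}[Summary]\label{def:summary}
An $\eps$-summary of $\mu$ is a finite set $S$ with real weights, together with a
number $\Delta_S$, such that every point of $S$ is within distance $2$ of a mean
and $S(f_C)+\Delta_S\in(1\pm\eps)\cost(\mu,C)$ for every query $C$.
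\end{definition}

We need two results of Hu, Huang, and Xu, specialized to balanced mixtures with
$d\ge\log k$.

\begin{fact}[{\cite[Section 2.3, Theorem 1.1, and Appendix C.1]{HHX}}]\label{fact:hhx}
For every query,
\[
 \cost(\mu,C)\asymp W(C):=1+\frac1k\sum_{j=1}^k\dist^2(a_j,C).
\]
For $\eta\in(0,1)$, an independent sample $X'$ of any size at least
$k\eta^{-2}\log^{O(1)}(k/\eta)$ satisfies
$\E\sup_C|\cost(X',C)/\cost(\mu,C)-1|\le\eta$.
\end{fact}

Consequently, with probability at least $0.99$, all offsets in $X$ have norm at
most $2$, and $X$ approximates every cost of $\mu$ within $1\pm\eps/4$. Call this
event $\mathcal E$. On $\mathcal E$, every $\eps$-coreset of $X$ is a
$2\eps$-summary with $\Delta_S=0$. Conversely, a nonnegatively weighted subset
that approximates every cost of $\mu$ within $1\pm\eps/4$ is an $\eps$-coreset of
$X$.

\subsection{Spare centers}\label{sec:spare}

The next two lemmas explain the role of $\kappa$. The first frees $m$ centers at
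small cost.

\begin{lemma}[Freeing centers]\label{lem:pairs}
At most $\kappa$ indices have $\delta_j<\tau$. If one repeatedly removes a
closest pair from the remaining means, then the first $m$ pairs have length at
most $2\tau$.
\end{lemma}

\begin{proof}
If $s>\kappa$ and $\delta_{(s)}<\tau$, then $\min\{s,k/\delta_{(s)}^2\}>\kappa$,
which is impossible. This proves the first claim.

The maximizer in the definition of $\kappa$ has $s\ge\kappa$ and
$\delta_{(s)}\le\tau$. So the graph joining means at distance at most $\tau$ has
at least $\kappa$ non-isolated vertices. A minimal edge cover partitions them
into stars. A star on $\ell\ge2$ vertices contains
$\lfloor\ell/2\rfloor\ge\ell/3$ disjoint pairs of length at most $2\tau$. Hence
there is a matching of at least $\kappa/3$ such pairs. The greedy pairs of length
at most $2\tau$ form a maximal matching, which has at least half this size.
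\end{proof}

The \emph{anchors} are the midpoints of these $m$ pairs and the $k-2m$ unpaired
means. They form a list $B$ with $|B|=k-m$. Every mean is within $\tau$ of an
anchor, and $W(B)\le1+2m\tau^2/k\lesssim m/\kappa$.

The second lemma says that no query frees many more. Given $C$, put
\[
 t_j:=\dist(a_j,C),\qquad C_j:=\{c\in C:\|c-a_j\|\le t_j+4\}.
\]
If $\|g\|\le2$, every nearest center of $a_j+g$ lies in $C_j$. We say that $C$
\emph{splits} component $j$ if $|C_j|\ge2$.

\begin{lemma}[Few components are split]\label{lem:few}
Let $C$ be a query and $W=W(C)$. Then $C$ splits $O(\kappa W)$ components, and
$k-|C|=O(\kappa W)$. For $\zeta>0$, at most $O(\kappa W+kW/\zeta^2)$ of its
centers are farther than $\zeta$ from all means.
\end{lemma}

\begin{proof}
In the crowded case $k\lesssim\kappa$, and there is nothing to prove. Otherwise
call $j$ \emph{good} if $\delta_j\ge\tau$ and $t_j\le\tau/4$. The number $b$ of
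other indices is at most $\kappa+16kW/\tau^2\le17\kappa W$. The $k-b$ sets $C_j$
with $j$ good are nonempty and disjoint. Thus $k-|C|\le b$, and at most $b$ good
components are split. Finally, all but $b+kW/\zeta^2$ indices are good and have
$t_j\le\zeta$, and these indices have distinct nearest centers.
\end{proof}

Since $\OPT_k\asymp1$, the bound on $W(B)$ gives
$m\OPT_k/\OPT_{k-m}\gtrsim\kappa$. Lemma~\ref{lem:few} gives
$s\lesssim\kappa\OPT_{k-s}$ for all $s$. This proves~\eqref{eq:elbow}.

\section{Technical overview}

Logarithmic factors are ignored in this section.

\subsection{Lower bound: plane waves and rank}

\paragraph{The error in one region.}
Gaussian noise of radius one makes $e^{\Omega(d)}$ plane waves of frequency about
$\sqrt d$ nearly orthogonal. Suppose that $N_0\ge d$ weighted points integrate
their pairwise products over some region with relative error $\eta$. The Gram
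matrix on these points is then close to the identity and has rank $O(N_0)$.
Alon's theorem forces $\eta\gtrsim\sqrt{d/N_0}$. Two centers create a kink in the
cost along their bisector, and a wave of frequency $\sqrt d$ is a combination of
kinks with total coefficient $\sqrt d$. The two factors $\sqrt d$ cancel. Some
pair of centers therefore has error $N_0^{-1/2}$ times the mass of the region.

\paragraph{Finding many regions.}
In a sparse mixture, the regions are $m$ isolated components, and we may place
the two centers at distance of order $\tau$. A crowded mixture, such as a single
Gaussian, has no visible regions. We take the cells of an optimal quantizer whose
centers are at distance one from the anchors. Noise guarantees that an additional
center always helps. By optimality, each existing center helps at least as much,
so its cell has substantial mass away from the boundary. An exact integral
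identity then produces a wave confined to that cell from ordinary two-center
perturbations.

\paragraph{Adding the errors.}
Perturbations of different cells interact. After a random halving, each point is
affected by only logarithmically many of them. If each perturbation is applied
with probability $p$, the expected error is a polynomial in $p$ of logarithmic
degree. Its derivative at zero is the sum of the individual errors, and Markov's
inequality turns that sum into the error of one query.

\subsection{Upper bound: exact bases and sampled shifts}

On each component, the cost is a quadratic base term minus a shift caused by
points that change centers. Matching $d+2$ moments makes every base term exact,
which accounts for $kd$ points. Shifts occur only on the $O(\kappa W)$ split
components, although they may involve all $k$ centers. Most centers lie close to
a mean, so we chain by moving centers onto means, starting with the nearest.
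Describing their displacements costs $\kappa\eps^{-2}$ samples. Describing the
distances from the centers to the split means costs $(k/d)\kappa\eps^{-2}$.

\section{Proof of Theorem~\ref{thm:main}: the lower bound}

\subsection{Reduction to two obstructions}

\begin{lemma}[Splitting]\label{lem:split}
Every $2\eps$-summary with $N\le n$ points satisfies
\[
 \eps\ge L^{-O(1)}\sqrt{\kappa/\max\{N,kd\}}.
\]
\end{lemma}

\begin{lemma}[Overfitting]\label{lem:overfit}
With probability at least $0.99$, every nonnegatively weighted subset of $X$ that
is a $2\eps$-summary with $\Delta_S=0$ has
$\Omega(k\min\{\eps^{-2},d/L^2\})$ points.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Work on $\mathcal E$ and the event of Lemma~\ref{lem:overfit}, and let
$N=\core_\eps(X)$. That lemma gives the first term. If $N\ge kd$,
Lemma~\ref{lem:split} gives the second. If $N<kd$, it gives
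$\kappa\eps^{-2}\le L^{O(1)}kd$. Since also $\kappa\le k$, the second term is then
dominated by the first.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}: a finite model}

We may assume $d\le n$, since otherwise
$\sqrt{\kappa/(kd)}\le n^{-1/2}\le\eps$. Put
$\Lambda:=\sqrt{kd/\max\{N,kd\}}$. The goal becomes
\begin{equation}\label{eq:goal}
 \eps\ge L^{-O(1)}\frac{\Lambda}{\tau\sqrt d}.
\end{equation}

To avoid Gaussian tails, we replace $\mu$ by a finite measure. Let $G$ be a sample
of size $n^{50}$ from $\mathcal N(0,I_d/d)$. With positive probability it has the
following properties.
\begin{enumerate}
\item[(G1)] It approximates every query cost of $\mathcal N(0,I_d/d)$ within
$1\pm1/n$.
\item[(G2)] Its Gram matrix is entrywise within $1/100$ of the identity.
\item[(G3)] $\bigl||G|^{-1}\sum_{g\in G}e^{\mathrm i\ip\omega g}\bigr|\le n^{-20}$
whenever $L\sqrt d/\beta\le\|\omega\|\le16L\sqrt d$.
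\end{enumerate}
Indeed, (G1) follows from Fact~\ref{fact:hhx} for $k$ identical components, and
(G2) from $d\ge L^7$. In (G3), the expectation is
$e^{-\|\omega\|^2/2d}=e^{-\Omega(L^2)}$. Symmetrization and contraction bound the
expected uniform deviation by $O(L\sqrt d/n^{25})$.

Fix such a $G$, and define
\[
 Z:=\sum_j\pi_j\,\mathrm{Unif}(a_j+r_jG),\qquad \nu:=S-Z.
\]
Let $\cX$ be the union of the supports of $S$ and $Z$. Then $|\cX|\le n^{52}$, and
every point of $\cX$ is within $2$ of a mean. By (G1), any two queries satisfy
\begin{equation}\label{eq:diff}
 |\nu(f_C-f_{C'})|\lesssim\eps\bigl(\cost(\mu,C)+\cost(\mu,C')\bigr).
\end{equation}

Call a unit vector $u$ \emph{generic} if $|\ip u{x-b}|\le\theta\|x-b\|$ for all
$x\in\cX$ and $b\in B$. By the Johnson--Lindenstrauss lemma, there is a subspace
$E$ of dimension $q=\Theta(L)$ whose orthogonal projection multiplies the lengths
of all vectors $x-b$, and of all differences of points of $G$, by
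$(1\pm0.01)\sqrt{q/d}$. In particular, every unit vector in $E$ is generic. Set
\[
 R:=105,\qquad Y:=R\theta.
\]
The next lemma finds a poorly integrated wave in any region containing few points
of $S$.

\begin{lemma}[A wave with large error]\label{lem:wave}
Let $b\in B$, and let $\phi:\cX\to[0,1]$ vanish at distances greater than $R$ from
$b$. Suppose that $Z(\phi)\ge n^{-2}$ and that $\phi$ is nonzero at $O(LN/k)$
points of $S$. Then there are a generic $u\perp E$ and a smooth function $\chi$,
supported in $[-2Y,2Y]$ and satisfying $|\chi^{(i)}|\lesssim(L\sqrt d)^i$ for
$0\le i\le2$, such that
\[
 \bigl|\nu\bigl(\phi\cdot\chi(y)\bigr)\bigr|\gtrsim Z(\phi)\,\Lambda/L,
 \qquad\text{where }y(x):=\ip u{x-b}.
\]
\end{lemma}

The proof is in Section~\ref{sec:wave}. We first use the lemma to
prove~\eqref{eq:goal}.

\subsubsection{Sparse mixtures}

Suppose $\tau>100$. By Lemma~\ref{lem:pairs}, at least $k/2$ unpaired means have
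$\delta_j\ge\tau$. For these means, the sets $P_j:=\{x\in\cX:\|x-a_j\|\le2\}$ are
disjoint. At least $k/4\ge m$ of them contain at most $4N/k$ points of $S$. Let
$J$ index $m$ such sets.

Consider queries obtained from $B$ by replacing each $a_j$, $j\in J$, with two
\emph{movable} centers within $\tau/10$ of $a_j$. They have at most $k$ centers
and cost $O(m/\kappa)$. We claim that the centers replacing $a_j$ serve exactly
$P_j$. If a greedy pair has length $\rho$, then both of its ends are at distance
at least $\max\{\tau,\rho\}$ from $a_j$. Its midpoint is therefore at least
$\tau/2$ from $a_j$, so points of $P_j$ prefer their own movable centers. A point
within $2$ of an end of the pair is within $\rho/2+2$ of the midpoint, and at least
$\rho/2+0.4\tau-2$ from every movable center. A point within $2$ of an unpaired
mean outside $J$ is at least $0.9\tau-2$ from every movable center. This proves
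the claim.

Thus $\nu(f_C)$ is a constant plus $\sum_{j\in J}\nu(\mathbf 1_{P_j}f_C)$, where
term $j$ depends only on its own two centers. Let $\Gamma_j$ be the difference
between its largest and smallest values. Maximizing all terms in one query and
minimizing them in another, we obtain from~\eqref{eq:diff}
\begin{equation}\label{eq:osc}
 \sum_{j\in J}\Gamma_j\lesssim\eps m/\kappa.
\end{equation}

Apply Lemma~\ref{lem:wave} with $b=a_j$ and $\phi=\mathbf 1_{P_j}$. Let
$\alpha=\tau/20$ and $|y_0|\le2Y$. Replacing the center $a_j+y_0u$ by the pair
$a_j+(y_0\pm\alpha)u$ changes the cost on $P_j$ by $\alpha^2-2\alpha|y-y_0|$.
Moreover,
\[
 \int\chi''(y_0)\bigl(\alpha^2-2\alpha|y-y_0|\bigr)\,dy_0=-4\alpha\chi(y),
 \qquad \|\chi''\|_1\lesssim L^3\sqrt d.
\]
Integrating against $\mathbf 1_{P_j}\nu$ gives
$\Gamma_j\gtrsim\tau\Lambda/(kL^4\sqrt d)$. Since $\kappa\tau/k=1/\tau$,
substitution in~\eqref{eq:osc} proves~\eqref{eq:goal}.

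\subsubsection{Crowded mixtures}\label{sec:crowded}

Suppose $\tau\le100$. Then $m':=\lfloor m/2\rfloor\asymp k$, and every point of
$\cX$ is within $102$ of an anchor. Fix a unit vector $e\in E$, and put
\[
 C_0:=B+e,\qquad \mathcal C:=\{b+v:\ b\in B,\ v\in E,\ \|v\|=1\}.
\]
All queries below contain $C_0$ and hence have cost $O(1)$. Since $C_0$ has a
center within $103$ of each $x\in\cX$,
\begin{equation}\label{eq:reach}
 \|c-b\|\le2\ \text{ and }\ \|x-c\|^2\le f_{C_0}(x)
 \quad\Longrightarrow\quad\|x-b\|\le R
 \qquad(b\in B).
\end{equation}
In that case $|\ip u{x-b}|\le Y$ for every generic $u$.

\begin{lemma}[Cells with a margin]\label{lem:cells}
There are $\gamma\asymp1/(L\sqrt d)$ and centers $c_i=b_i+v_i\in\mathcal C$,
$i\in[m']$, with the following property for at least half of the indices $i$. On a
set of $Z$-mass $\Omega(1/(kL^2))$, the squared distance to $c_i$ is smaller by at
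least $3\gamma$ than the squared distance to every other center of
$C_0\cup\{c_1,\dots,c_{m'}\}$.
\end{lemma}

The proof is in Section~\ref{sec:cells}. Call these indices \emph{wide}. For a
uniformly random $I\subseteq[m']$, let $f_0$ be the cost function of
$C_0\cup\{c_i:i\notin I\}$, and put
\[
 P_i:=\{x\in\cX:\|x-c_i\|^2<f_0(x)\}\qquad(i\in I).
\]
Let $D=\lceil100L\rceil$. For each $x$, order the $c_i$ by distance from $x$,
breaking ties in advance. If $x$ lies in $D$ of the sets $P_i$, then the first $D$
indices in this order all belong to $I$. This has probability at most $2^{-D}$.
Also, $I$ contains at least half of the wide indices with probability at least
$1/2$. We can therefore fix an $I$ that contains half of the wide indices and for
which every $x\in\cX$ lies in fewer than $D$ sets $P_i$. Then
$\sum_{i\in I}|S\cap P_i|\le DN$. Hence there is a set $I'\subseteq I$ of
$\Omega(k)$ wide indices with $|S\cap P_i|\lesssim LN/k$.

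\begin{lemma}[Two centers in one cell]\label{lem:two}
For each $i\in I'$ there are two centers whose addition lowers $f_0$ by a function
$Q_i\ge0$ that vanishes on $\cX\setminus P_i$ and satisfies
$|\nu(Q_i)|\ge L^{-O(1)}\Lambda/(k\sqrt d)$.
\end{lemma}

The proof is in Section~\ref{sec:two}. Discarding at most half of $I'$, assume that
all the numbers $\nu(Q_i)$ have the same sign. Let $T\subseteq I'$ contain each
index independently with probability $p$, and add the pairs indexed by $T$. The
resulting query has at most $|B|+2m'\le k$ centers. Its cost function is
$f_0-\max_{i\in T}Q_i$, where the empty maximum is zero. Put
\[
 \Pi(p):=\E_T\,\nu\Bigl(\max_{i\in T}Q_i\Bigr).
\]
At each point of $\cX$, fewer than $D$ of the $Q_i$ are nonzero, so $\Pi$ is a
polynomial of degree at most $D$. By~\eqref{eq:diff}, $|\Pi|\lesssim\eps$ on
$[0,1]$. Markov's inequality (Lemma~\ref{lem:markov}) now gives
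\[
 L^{-O(1)}\frac{\Lambda}{\sqrt d}
 \le\Bigl|\sum_{i\in I'}\nu(Q_i)\Bigr|=|\Pi'(0)|\lesssim D^2\eps.
\]
This proves~\eqref{eq:goal} and completes the proof of
Lemma~\ref{lem:split}.\qed

\begin{remark}[Noisy versions of arbitrary data]
The crowded case uses neither the balance of the weights nor the fact that there
are $k$ components. It applies unchanged to any $n$ means covered by $k/2$ balls
of radius $100$, with the centers of the balls as anchors. Convolving \emph{any}
such dataset with $\mathcal N(0,I_d/d)$ thus gives a distribution whose
$\eps$-summaries have $\widetilde\Omega(k\eps^{-2})$ points, provided
\eqref{eq:A} holds and $d\le L^{-2c_1}\eps^{-2}$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:wave}: the rank argument}\label{sec:wave}

\paragraph{Many frequencies.}
For a large constant $K$, the set of $\omega\in E^\perp$ with
$\|\omega\|\le2\sqrt d$ and
\[
 |\ip\omega{x-b'}|\le K\sqrt L\,\|x-b'\|\qquad(x\in\cX,\ b'\in B)
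\]
has standard Gaussian measure at least $1/2$. Every ball of radius $\sqrt d/4$ in
$E^\perp$ has measure $e^{-\Omega(d)}$. So the set contains $e^{\Omega(d)}$ points
at mutual distance at least $\sqrt d/4$. Multiply them by $4L$ to obtain a set
$\mathcal W$. Every nonzero difference of points of $\mathcal W$ has length in
$[L\sqrt d,16L\sqrt d]$ and a generic direction.

\paragraph{Orthogonality inside the region.}
By (G3), the functions $e_\omega(x):=e^{\mathrm i\ip\omega{x-b}}$,
$\omega\in\mathcal W$, are unit vectors in $L^2(Z)$ with pairwise inner products
at most $n^{-20}$ in absolute value. Join distinct $\omega,\omega'$ if
$|Z(\phi\,e_\omega\overline{e_{\omega'}})|>n^{-5}$. Any $2n^{10}$ of the vectors
$e_{\omega'}$ have a Gram matrix of operator norm less than $2$. The sum of their
squared inner products with $\phi e_\omega$ is therefore less than $2$. Hence all
degrees are below $2n^{10}$, and there is an independent set $\mathcal W'$ of size
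$e^{\Omega(d)}$.

\paragraph{Rank.}
Let $N_\phi\le n$ be the number of points of $S$ where $\phi\ne0$, or $1$ if there
are none. Put
\[
 \eta:=c\min\bigl\{1,\sqrt{d/(LN_\phi)}\bigr\}.
\]
Then $\eta\ge1/n$ and $\eta\gtrsim\Lambda/L$. The matrix
\[
 M_{\omega\omega'}:=\frac{S\bigl(\phi\cos\ip{\omega-\omega'}{x-b}\bigr)}{Z(\phi)},
 \qquad\omega,\omega'\in\mathcal W',
\]
has rank at most $2N_\phi$. Suppose that
$|\nu(\phi\cos\ip{\omega-\omega'}{x-b})|\le\eta Z(\phi)/2$ for all
$\omega,\omega'\in\mathcal W'$. Then the diagonal entries are at least $1/2$, and
the others have absolute value at most $\eta/2+n^{-3}\le\eta$. By
Lemma~\ref{lem:alon}, the rank is $\Omega(d/(\eta^2L))$. This exceeds $2N_\phi$
when $c$ is small, a contradiction.

Take a pair violating the supposition and write $\omega-\omega'=\xi u$, with
$u\perp E$ generic and $0\le\xi\le16L\sqrt d$. If $\xi=0$, any such $u$ will do.
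Let $\chi(y):=\cos(\xi y)\chi_0(y/Y)$, where $\chi_0$ is a fixed smooth function
equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Since $|y|\le Y$ wherever
$\phi\ne0$, this function has the required properties.\qed

\subsection{Proof of Lemma~\ref{lem:cells}: an optimal quantizer}\label{sec:cells}

\paragraph{One more center always helps.}
Let $C_0\subseteq C\subseteq\mathcal C$ with $|C|\le k$. We show that adding some
center from $\mathcal C$ lowers $Z(f_C)$ by at least $\lambda/k$, where
$\lambda\asymp1/(L\sqrt d)$.

Some center $b+v$ is nearest on a set of $Z$-mass at least $1/k$. On this set,
$|\ip v{x-b}|\le Y$ by~\eqref{eq:reach}. By (G2) and the choice of $E$, any three
points of one component of $Z$ project to a nearly equilateral triangle in $E$,
with sides of order $\sqrt{q/d}$. So at most two points of each component project
within $c\sqrt{q/d}$ of any given line. Outside a set of mass $2/|G|$, the
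projection of $x-b$ on $E\cap v^\perp$ therefore has length at least $c\sqrt{q/d}$.

Let $z$ be a uniformly random unit vector of $E\cap v^\perp$. For each remaining
$x$, we have $\ip z{x-b}\gtrsim d^{-1/2}$ with constant probability. On that
event, the center $b+v\cos\vartheta+z\sin\vartheta\in\mathcal C$ improves the cost
of $x$ by
\[
 2\sin\vartheta\,\ip z{x-b}-2(1-\cos\vartheta)\ip v{x-b}
 \ge\frac{c\vartheta}{\sqrt d}-\vartheta^2Y.
\]
This is $\Omega(1/(L\sqrt d))$ when $\vartheta$ is a small constant times $1/L$.
Adding a center never raises a cost, so averaging over $z$ proves the claim.

\paragraph{Every optimal center helps.}
By compactness, choose $c_1,\dots,c_{m'}\in\mathcal C$ minimizing the $Z$-cost of
$C_0\cup\{c_1,\dots,c_{m'}\}$. Let $h_i(x)$ be the increase in the cost of $x$
when $c_i$ is deleted. Then $Z(h_i)\ge\lambda/k$, since otherwise the first step
would give a better replacement for $c_i$. Comparison with $b_i+e\in C_0$ gives
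$h_i\le4Y$.

The $h_i$ have disjoint supports, so at least half of them satisfy
$Z(h_i>0)\le2/m'$. For these indices,
\[
 \frac\lambda k\le Z(h_i)\le\frac{6\gamma}{m'}+4Y\,Z(h_i\ge3\gamma).
\]
Taking $\gamma:=\lambda m'/(12k)$ gives
$Z(h_i\ge3\gamma)\ge\lambda/(8kY)\gtrsim1/(kL^2)$.\qed

\subsection{Proof of Lemma~\ref{lem:two}: a wave inside one cell}\label{sec:two}

\paragraph{The window.}
Put $\alpha:=\gamma/(20Y)\asymp L^{-2}$. As $Y\lesssim L^{-5/2}$, we have
$Y\le\alpha/20$ and $\gamma\le\alpha^2$. Define
\[
 b':=b_i+\sqrt{1-\alpha^2}\,v_i,\qquad H(x):=f_0(x)-\|x-b'\|^2.
\]
For $x\in\cX$ with $\|x-b_i\|\le R$, expanding the squares gives
\begin{equation}\label{eq:H}
 \bigl|H(x)-\alpha^2-\bigl(f_0(x)-\|x-c_i\|^2\bigr)\bigr|
 \le2\alpha^2Y\le\gamma/10.
\end{equation}
At all other points of $\cX$ we have $H<0$, by~\eqref{eq:reach}.

Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ below $\alpha^2+\gamma$ and to $1$
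above $\alpha^2+2\gamma$, with $|\psi^{(l)}|\lesssim\gamma^{-l}$ for $l\le3$.
By~\eqref{eq:H}, the function $\phi:=\psi(H)$ vanishes outside $P_i$ and equals
$1$ on the set provided by Lemma~\ref{lem:cells}. Lemma~\ref{lem:wave}, with
$b=b_i$, gives $u$ and $\chi$ such that
\begin{equation}\label{eq:cellwave}
 \bigl|\nu\bigl(\psi(H)\chi(y)\bigr)\bigr|\gtrsim\Lambda/(kL^3).
\end{equation}
Since $u\perp E$, we also have $y=\ip u{x-b'}$.

\paragraph{The identity.}
Adding the centers $b'+tu$ and $b'+t'u$ lowers $f_0$ by
\[
 Q_{t,t'}:=\max\{0,A(t),A(t')\},\qquad A(t):=H+2ty-t^2.
\]
Define $K(t,t'):=\chi(\frac{t+t'}2)\,\psi'(-tt')$ for $t>0>t'$, and $K:=0$
elsewhere. On its support,
\begin{equation}\label{eq:support}
 |t+t'|\le4Y,\qquad \alpha^2+\gamma\le-tt'\le\alpha^2+2\gamma,\qquad
 \text{and hence }\ \alpha/2\le|t|,|t'|\le2\alpha.
\end{equation}
In particular, $K$ is smooth and compactly supported. We claim that, at every $x$,
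\begin{equation}\label{eq:identity}
 \iint Q_{t,t'}\;\partial_t\partial_{t'}K\,dt\,dt'=\psi(H)\,\chi(y).
\end{equation}
Indeed, $A(t)-A(t')=(t-t')(2y-t-t')$. For almost all $t>t'$, therefore,
\[
 \partial_tQ_{t,t'}=2(y-t)\,\mathbf 1[A(t)>0]\,\mathbf 1[t'<2y-t].
\]
Integrate by parts in $t$, and then integrate in $t'$. The left side
of~\eqref{eq:identity} becomes
\[
 \int_{\max\{0,2y\}}^\infty2(t-y)\,\mathbf 1[A(t)>0]\,K(t,2y-t)\,dt
 =\chi(y)\int_0^\infty\mathbf 1[h<H]\,\psi'(h)\,dh,
\]
where we substituted $h=t^2-2ty$. This proves the claim.

\paragraph{Choosing the pair.}
The support of $K$ has area $O(Y\gamma/\alpha)=O(L^2/d)$. The derivative bounds
on $\chi$ and $\psi$ give
\[
 |\partial_t\partial_{t'}K|
 =\bigl|\tfrac14\chi''\psi'-\tfrac12(t+t')\chi'\psi''+\chi\cdot(tt'\psi'''-\psi'')\bigr|
 \le L^{O(1)}d^{3/2}.
\]
Thus $\|\partial_t\partial_{t'}K\|_1\le L^{O(1)}\sqrt d$. By~\eqref{eq:cellwave}
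and~\eqref{eq:identity}, some pair in the support of $K$ has
$|\nu(Q_{t,t'})|\ge L^{-O(1)}\Lambda/(k\sqrt d)$. Set $Q_i:=Q_{t,t'}$.

It remains to check where $Q_i$ vanishes. By~\eqref{eq:reach}, it is zero when
$\|x-b_i\|>R$. Otherwise $|y|\le Y$. From~\eqref{eq:support},
$t^2=-tt'+t(t+t')\ge\alpha^2+\gamma-8\alpha Y$. Together with~\eqref{eq:H}, this
gives
\[
 A(t)\le f_0(x)-\|x-c_i\|^2-0.9\gamma+12\alpha Y<f_0(x)-\|x-c_i\|^2.
\]
The same holds for $t'$. Hence $Q_i=0$ on $\cX\setminus P_i$.\qed

\subsection{Proof of Lemma~\ref{lem:overfit}: centers adapted to the subset}

Call a unit vector $u$ \emph{incoherent} if $|\ip u{a_j-b}|\le\theta\|a_j-b\|$ for
every $j$ and every mean or anchor $b$. A uniformly random unit vector is
incoherent with probability $1-e^{-\Omega(L^2)}$. Let $g_p$ be the offset of
$p\in X$. With probability at least $0.99$, the following hold.
\begin{enumerate}
\item[(i)] Every $g_p$ has norm in $[1/2,2]$ and an incoherent direction.
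\item[(ii)] For every $P\subseteq X$ with $|P|\le d/L^2$ and every $w\in\R^P$, some
incoherent $u$ satisfies $\ip u{\sum_{p\in P}w_pg_p}\ge\|w\|_2/(8\beta)$.
\end{enumerate}
Property (i) is a union bound. For (ii), let $\varphi(g)$ be the maximum of
$\ip ug$ over incoherent $u$. It is $1$-Lipschitz and has median at least $1/2$
under $\mathcal N(0,I_d/d)$. Hence $\varphi\ge1/4$ with probability
$1-e^{-\Omega(d)}$. Given the labels and a unit vector $w$, the sum $\sum w_pg_p$
is such a Gaussian multiplied by at least $1/\beta$. Take a union bound over all
$P$ and a $1/n$-net of unit vectors $w$, which gives $e^{O(d/L)}$ choices. Passing
from the net to all $w$ changes the sum by at most $2/\sqrt n$.

\paragraph{A model for the cost.}
Fix a list $B'$ of means or anchors, with lengths $\ell_b\in\{0,1\}$. Consider
queries whose centers have the form $b+\ell_bu$ with $u$ incoherent, and which use
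every $b\in B'$ at least once. For a labeled point $p=a_j+g$, put
\[
 F(p):=\|g\|^2+\min_{b\in B'}\bigl(\|a_j-b\|^2+\ell_b\bigr).
\]
We only use lists with $\mu(F)=O(1)$. If $g$ is as in (i), then
\begin{equation}\label{eq:model}
 \|p-b-\ell_bu\|^2
 =(1\pm O(\theta))\bigl(\|g\|^2+\|a_j-b\|^2+\ell_b\bigr)-2\ell_b\ip ug.
\end{equation}
For a fixed query and a fresh point from $\mu$, property (i) holds and every
$\ip ug$ is $O(\theta)$, except with probability $e^{-\Omega(L^2)}$. By
Cauchy--Schwarz the exceptional event contributes $O(\eps)$. Thus every such query
has cost $\mu(F)\pm O(\eps+\theta)$ under $\mu$.

A random choice gives an incoherent $u_0$ with $|\ip{u_0}{g_p}|\le2\theta$ for all
$p\in X$. Using $u_0$ at every center shows that the given subset $S$ satisfies
\begin{equation}\label{eq:SF}
 S(F)=\mu(F)\pm O(\eps+\theta).
\end{equation}

\paragraph{Grouping the subset.}
Let $N=|S|$. We have $N>k$, since otherwise $S$ has cost zero for some query. This
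proves the lemma when $\eps$ is at least a constant, so assume that $\eps$ is
small. We form disjoint groups of $O(N/k)$ points of $S$, of total weight
$\Omega(1)$. Each group gets its own center, based at an element of $B'$ nearest to
the means of its points.

In the crowded case, take $B'=B$. Assign each point to an anchor nearest to its
mean, and divide the points of each anchor into as few groups of size at most
$\lceil N/m\rceil$ as possible. This uses at most $|B|+m=k$ centers. A query
tending to infinity shows that the total weight is at least $1/2$.

In the sparse case, let $B'$ be the list of means. There is a set $J$ of at least
$k/4$ components with $\delta_j\ge\tau$ that each contain at most $4N/k$ points of
$S$. These are the groups. Changing $\ell$ from $0$ to the indicator of $J$ raises
$F$ by one on these components and leaves it unchanged elsewhere.
By~\eqref{eq:SF}, their total weight is
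$\sum_{j\in J}\pi_j\pm O(\eps+\theta)=\Omega(1)$.

\paragraph{The query.}
If a group has more than $d/L^2$ points, then $N\gtrsim kd/L^2$, as required.
Otherwise set $\ell\equiv1$. Give each group $P$ the direction from (ii), and give
all other centers the direction $u_0$. Since
$\|w|_P\|_2\ge\sum_{p\in P}w_p/\sqrt{|P|}$, equations~\eqref{eq:model}
and~\eqref{eq:SF} yield
\[
 S(f_C)\le\mu(F)+O(\eps+\theta)-\Omega\bigl(\sqrt{k/N}\bigr).
\]
But $S(f_C)\ge\mu(F)-O(\eps+\theta)$. Hence $\sqrt{k/N}\lesssim\eps+\theta$, which
proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:main}: the upper bound}

\subsection{Construction and reduction to shifts}

The bound $\widetilde O(k\eps^{-2})$ follows from Fact~\ref{fact:hhx}. We may
therefore assume that $d+(1+k/d)\kappa\eps^{-2}/k\le\eps^{-2}$, and in particular
that $d\le n$. Put
\[
 N_0:=\Bigl\lceil L^7\Bigl(d+\Bigl(1+\frac kd\Bigr)\frac{\kappa}{k\eps^2}\Bigr)\Bigr\rceil.
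\]
By~\eqref{eq:A}, with probability at least $0.99$ every component contributes at
least $N_0$ points to $X$. Condition on the labels and keep the first $N_0$ points
of each component. Let $\hE_j$ denote the average over the kept offsets of
component $j$, and $\E_j$ the expectation over $g\sim\mathcal N(0,r_j^2I_d/d)$.

\begin{lemma}[Calibration]\label{lem:calibrate}
With probability at least $0.99$, there are numbers $\lambda_g$, one for each kept
offset, such that $|\lambda_g|\lesssim\sqrt{d/N_0}$ and
$\hE_j[(1+\lambda)\varphi]=\E_j\varphi$ for every $j$ and every
$\varphi\in\mathcal Q:=\operatorname{span}\{1,g_1,\dots,g_d,\|g\|^2\}$.
\end{lemma}

The coreset $S$ gives the kept point $a_j+g$ the positive weight
$\pi_j(1+\lambda_g)/N_0$. Unlike uniform sampling, this construction uses the
labels and the component parameters.

For a query $C$, let $c(j)$ be a center nearest to $a_j$. Define the \emph{shift}
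\[
 s_j(g):=\max_{c\in C_j}\bigl\{2\ip{c-c(j)}g-o_{jc}\bigr\}\ge0,
 \qquad o_{jc}:=\|c-a_j\|^2-t_j^2\ge0.
\]
It vanishes unless $j$ is split. For $\|g\|\le2$,
\begin{equation}\label{eq:baseshift}
 f_C(a_j+g)=\|a_j+g-c(j)\|^2-s_j(g).
\end{equation}
For all $g$, both sides lie between $0$ and $2t_j^2+2\|g\|^2$. Using the right side
for every $g$ thus changes $\cost(\mu,C)$ by at most $e^{-\Omega(d)}W$, where
$W=W(C)$.

The shift is at most the maximum of $k$ linear forms of norm $O(1+t_j)$. Hence
$\E_js_j\lesssim(1+t_j)\sqrt{L/d}$. Cauchy--Schwarz over the $O(\kappa W)$ split
components gives
\begin{equation}\label{eq:meanshift}
 \sum_j\pi_j\E_js_j\lesssim W\sqrt{\frac{L\kappa}{kd}}.
\end{equation}

\begin{lemma}[Concentration of shifts]\label{lem:shifts}
With probability at least $0.99$, every query satisfies
\[
 \Bigl|\sum_j\pi_j(\hE_j-\E_j)s_j\Bigr|\lesssim\eps W/\sqrt L.
\]
\end{lemma}

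\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Work on $\mathcal E$ and the events above. The first term on the right
of~\eqref{eq:baseshift} belongs to $\mathcal Q$, so $S$ integrates it exactly.
Because $s_j\ge0$, the remaining error is at most a constant times
\[
 \Bigl|\sum_j\pi_j(\hE_j-\E_j)s_j\Bigr|
 +\sqrt{\frac d{N_0}}\sum_j\pi_j\hE_js_j+e^{-\Omega(d)}W.
\]
By Lemma~\ref{lem:shifts}, \eqref{eq:meanshift}, and the choice of $N_0$, this is
$O(\eps W/\sqrt L)$, which is at most $(\eps/4)\cost(\mu,C)$. So $S$ is an
$\eps$-coreset of $X$ with $kN_0$ points. The failure probabilities of all events
used for the two bounds sum to less than $0.1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:calibrate}: matching moments}

Fix $j$. The space $\mathcal Q$ has dimension $d+2$. By Gaussian
hypercontractivity, the $L^1$, $L^2$, and subexponential norms are equivalent on it
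up to absolute constants. Apply Bernstein's inequality to $\varphi$ and $|\varphi|$
on a net of its unit sphere with sufficiently small constant mesh. Since
$N_0\ge L^7d$, with probability at least $1-e^{-d}$ every $\varphi\in\mathcal Q$
satisfies
\[
 |(\E_j-\hE_j)\varphi|\lesssim\sqrt{d/N_0}\,\|\varphi\|_2,
 \qquad \hE_j|\varphi|\asymp\|\varphi\|_2.
\]
The estimates extend from the net because both left sides are seminorms. Thus
$\E_j-\hE_j$ has norm $O(\sqrt{d/N_0})$ on $\mathcal Q$, viewed as a subspace of
$L^1(\hE_j)$. By Hahn--Banach it is represented by a function $\lambda$ with the
same bound in $L^\infty$. A union bound over $j$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:shifts}: moving centers onto means}

Since $s_j(g)\lesssim(1+t_j)\|g\|$, the components with $t_j\ge n$ contribute
$O(W/n)$ when all kept offsets have norm at most $2$. Divide the other split
components into $O(L)$ classes
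\[
 J_t:=\{j\text{ split}:\ t_j<n,\ t\le1+t_j<2t\},\qquad t=1,2,4,\dots.
\]
Fix a nonempty class and put $h=|J_t|$. By Lemma~\ref{lem:few} and the definition of $W$,
\begin{equation}\label{eq:h}
 h\lesssim\kappa W,\qquad ht^2\lesssim kW.
\end{equation}

\paragraph{The chain.}
Write each center in $\bigcup_{j\in J_t}C_j$ as $c=\bar c+z_c$, where $\bar c$ is a
nearest mean. Then $\|z_c\|\le5t$. Round the coordinates of the $z_c$ and the
numbers $o_{jc}$ toward zero, to multiples of $n^{-3}$. This changes $s_j(g)$ by
$O(n^{-2})(1+\|g\|)$, which is negligible.

For $\zeta\in\{0,1,2,4,\dots,8t\}$, obtain $s_j^\zeta$ from the rounded shift by
setting to zero every $z_c$ of norm at most $\zeta$. The index set $C_j$, the
distinguished index $c(j)$, and the numbers $o_{jc}$ stay fixed. Put
$s_j^{16t}:=0$. The rounded shift $s_j^0$ is the sum of the increments
\[
 s_j^{\zeta^-}-s_j^{\zeta},\qquad\zeta=1,2,4,\dots,16t,
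\]
where $\zeta^-$ is the preceding level. Each increment is bounded in absolute
value by the largest absolute value of at most $k$ linear forms of norm $O(\zeta)$.
Its subgaussian norm is therefore $O(\zeta\sqrt{L/d})$.

\paragraph{Counting increments.}
Let $\ell$ be the number of rounded vectors $z_c$ with norm greater than
$\zeta^-$. Using $\ell\le k$ for $\zeta=1$ and Lemma~\ref{lem:few} otherwise, we get
\begin{equation}\label{eq:ell}
 \zeta^2\ell\lesssim t^2\kappa W+kW.
\end{equation}
To specify the increments for all $j\in J_t$, list $J_t$ and these $\ell$ vectors.
For each $j$ and $c\in C_j$, also record $\bar c$, the rounded $o_{jc}$, a pointer
to $z_c$ if it is listed, and whether $c=c(j)$. This takes $O((hk+\ell d)L)$ bits.

The sum over $J_t$ has $hN_0$ independent terms with coefficients $O(1/(kN_0))$.
Apply Hoeffding's inequality, with a union bound over these descriptions and over
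$(t,\zeta,h,\ell)$. With probability at least $0.995$, the squared deviation at
every level of every query is at most a constant times
\[
 \frac{h\zeta^2L}{k^2N_0\,d}\,(hk+\ell d)L
 =\frac{L^2}{kN_0}\Bigl(\frac{h\zeta^2}k\cdot\frac{hk}d+\frac hk\,\zeta^2\ell\Bigr)
 \lesssim\frac{L^2\kappa W^2}{kN_0}\Bigl(\frac kd+1\Bigr)
 \le\frac{\eps^2W^2}{L^5}.
\]
Here we used~\eqref{eq:h}, \eqref{eq:ell}, and $\zeta\lesssim t$. Summing the
deviations over the $O(L^2)$ pairs $(t,\zeta)$ proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:rs}: many equidistant neighbors}

Constants in this section may depend on $r$. Index the means by the polynomials of
degree at most $r$ over $\mathbb F_p$. Represent a polynomial by the indicator
vector of its graph in $\R^{p^2}\subseteq\R^d$, and scale so that the minimum
distance is $\sqrt k$. Two distinct polynomials agree in at most $r$ places, so all
squared distances lie in $[k,kp/(p-r)]$. Each mean has $q=(p-1)\binom pr\asymp k$
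neighbors at distance exactly $\sqrt k$. In particular, $\kappa=1$.

Work on $\mathcal E$, and suppose that an $\eps$-coreset $S$ has fewer than
$k^2/L^2$ points. Some component $j$ contains fewer than $k/L^2$ of them. For each
of these points, put into a set $U$ its nearest mean other than $a_j$. Also put
one nearest neighbor of $a_j$ into $U$. For $\rho\in\{0,5,10,15\}$, define
\[
 C^\rho:=U\cup\Bigl\{a_i+\rho\,\frac{a_i-a_j}{\|a_i-a_j\|}:\ i\ne j,\ a_i\notin U\Bigr\}.
\]
These queries have cost $O(1)$. Hence
$F:=f_{C^0}-3f_{C^5}+3f_{C^{10}}-f_{C^{15}}$ satisfies $|S(F)-\mu(F)|\lesssim\eps$.

Offsets of norm greater than $2$ contribute $e^{-\Omega(d)}$ to all expectations
below, and we ignore them. On a component $i\ne j$, the cost is a polynomial of
degree at most two in $\rho$, so $F=0$. On component $j$, the moved centers are never nearest
when $\rho\ge5$, so $F=f_{C^0}-f_U$. This vanishes at the points of $S$, by the
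choice of $U$. Thus $S(F)=0$. If $V$ is the set of nearest neighbors of $a_j$, then
\[
 -\mu(F)\ge\frac2k\Bigl(\E\max_{a\in V}\ip ag-\E\max_{a\in U}\ip ag\Bigr)-e^{-\Omega(d)},
 \qquad g\sim\mathcal N(0,I_d/d).
\]

Let $M_s$ be the expected maximum of $s$ independent standard Gaussians. By the
Sudakov--Fernique inequality, the difference in parentheses is at least
\[
 \sqrt{\frac k{2d}}\,\Bigl(M_q-\bigl(1+O(1/p)\bigr)M_{|U|}\Bigr).
\]
We have $M_{|U|}\le\sqrt{2\log|U|}$, while the classical expansion gives
\[
 M_q=\sqrt{2\log q}-\frac{\log\log q+O(1)}{2\sqrt{2\log q}}.
\]
Since $q/|U|\gtrsim L^2$, it follows that
$M_q-(1+O(1/p))M_{|U|}\ge L^{-1/2}$ for large $p$. Therefore
$\eps\gtrsim(kdL)^{-1/2}$, contrary to $\eps=(kdL^2)^{-1/2}$.\qed

\appendix

\section{Standard tools}

The concentration, contraction, comparison, and random-projection inequalities
used above can be found in~\cite{LT,Ver}. We also use the following two results.

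\begin{lemma}[Rank of a perturbed identity matrix~\cite{Alon}]\label{lem:alon}
Let $M$ be a real $s\times s$ matrix with $|M_{ii}|\ge1/2$ for all $i$ and
$|M_{ij}|\le\eta$ for $i\ne j$, where $1/(2\sqrt s)\le\eta<1/4$. Then
\[
 \operatorname{rank}M\ge\frac{c\log s}{\eta^2\log(1/\eta)}
\]
for an absolute constant $c>0$.
\end{lemma}

\begin{lemma}[Markov's polynomial inequality]\label{lem:markov}
Every real polynomial $\Pi$ of degree at most $D$ satisfies
$\max_{[0,1]}|\Pi'|\le2D^2\max_{[0,1]}|\Pi|$.
\end{lemma}

\section{Remaining proofs}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Given Fact~\ref{fact:hhx} and Theorem~\ref{thm:main}, it remains to show that
uniform sampling needs $\widetilde\Omega(k\eps^{-2})$ points on sparse mixtures. A
uniform subsample of $X$ of size $N$ is an independent sample from $\mu$, and we may
assume $N>k$. Let $J=\{j:\delta_j\ge\tau\}$, so $|J|\ge k/2$. Let $N_j$ be the
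number of sampled points from component $j$, and $\sigma_j$ the sum of their
offsets. With probability at least $0.99$,
\[
 \sum_{j\in J}N_j\gtrsim N,\qquad \max_jN_j\lesssim LN/k,\qquad
 \|\sigma_j\|\gtrsim\sqrt{N_j}\quad\text{for all }j.
\]
Choose unit vectors $u_j$ with $\ip{u_j}{\sigma_j}=\|\sigma_j\|$. Form two queries
from the means by replacing each $a_j$, $j\in J$, with $a_j+u_j$ in the first and
$a_j-u_j$ in the second. Their costs under $\mu$ are $O(1)$ and agree up to
$e^{-\Omega(d)}$. On $\mathcal E$, their sample costs differ by
$\frac4N\sum_{j\in J}\|\sigma_j\|\gtrsim\sqrt{k/(LN)}$. So success requires
$N\gtrsim k\eps^{-2}/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:summary}]
Give the mean $a_j$ weight $\pi_j$, and set $\Delta_S=\sum_j\pi_jr_j^2$. This
integrates the base terms in~\eqref{eq:baseshift} exactly.
By~\eqref{eq:meanshift}, which uses no sampling, the relative error is
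$O(\sqrt L\,\eps_\star)+e^{-\Omega(d)}$. This is at most $\eps$ when
$\eps\ge L\eps_\star$.

Now let $\eps\le L^{-c_1}\eps_\star$, so that $\kappa\eps^{-2}\ge L^{2c_1}kd$. A
summary with $N>n$ points satisfies both claimed bounds, because
$n\ge\kappa\eps^{-2}$. If $N\le n$, Lemma~\ref{lem:split} gives
$\max\{N,kd\}\ge L^{-O(1)}\kappa\eps^{-2}$. For large $c_1$ the right side exceeds
$kd$, so the maximum equals $N$.
\end{proof}

\end{document}
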